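# Reinforcement Learning with Convex Constraints: A Proof by Counting Overflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ApproPO algorithm of Miryoosefi, Brantley, Daumé III, Dudík and Schapire uses a scalar-reward learner to bring a vector of expected measurements as close as possible to a convex cone. Its guarantee is usually derived from a dual formula for distance and a regret bound. We prove it by squaring the update equation once and summing it once. The argument quotes no outside result, covers infeasible problems and inexact oracles, and names a point of the cone that certifies the bound. When the algorithm starts at zero, we obtain exactly the published bound. The published statement also allows any starting vector. We show that its constant is then incorrect, and prove the statement with a corrected constant.

## 1 Introduction

Many requirements on a reinforcement learning (RL) agent, including safety and diversity, say that a vector of expected measurements should lie in a convex set. Miryoosefi et al. (2019) reduced such problems to ordinary RL with an algorithm called ApproPO. Their main result (their Theorem 3.3) concerns a target cone. After $T$ rounds, the output's distance to the cone exceeds the least possible distance by $O(T^{-1/2})$ plus the oracle errors.

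We give a direct proof for the same algorithm and step size. Each round adds a measurement to a stored vector, removes a point of the cone, and clips what remains to length at most one. We call the length lost to clipping the *overflow*. Squaring the update bounds the total overflow, and summing the update turns this into a bound on distance (§3). The entire proof is Appendix A.

The original analysis follows Abernethy et al. (2011), who reduce approachability (Blackwell, 1956) to online learning, and it invokes the regret bound of Zinkevich (2003). Shimkin (2016) streamlined that reduction using support functions. Later treatments in RL (Miryoosefi and Jin, 2021; Zahavy et al., 2021) also pass through a dual representation and regret.

Our argument is closer to a second line of work. Summing an unclipped multiplier update to bound constraint violation is standard for dual gradient methods (Nedić and Ozdaglar, 2009; Necoara and Patrascu, 2014). Neely (2014) combines it with a quadratic drift bound for virtual queues. Squaring a queue recursion to extract its boundary term goes back at least to Kingman (1962). Blackwell's own quadratic argument is also very short (see Kwon, 2026, Proposition 2.2), but it concerns a different algorithm and an approachable target. Angelopoulos et al. (2025) sum gradient updates without using regret. For projected updates, their bound concerns the average gradient offset by normal vectors (see also Lee et al., 2026).

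To apply these ideas to ApproPO, one must control the part of those normal vectors created by clipping. On an infeasible problem this part is not negligible: it carries the optimal distance itself. We observe that the usual quadratic drift bounds it with exactly the constant needed. We are not aware of an earlier proof of the theorem along these lines.

This paper contributes: (1) a proof of the main theorem without a dual formula for distance, a regret bound, or nonexpansiveness of projections (§3.1); (2) a correction of its dependence on the starting vector (§3.2, §4); and (3) similarly short proofs for targets that are not cones (§3.3).

## 2 Setup and preliminaries: Distance minimization with oracles

At step $i$ of a Markov decision process, the agent observes a measurement $z_i\in\mathbb R^d$ with $\|z_i\|\le B$. All norms are Euclidean. Fix a discount $\gamma\in[0,1)$ and a policy class $\Pi$. The *long-term measurement* of $\pi\in\Pi$ is
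$$\bar z(\pi)=\mathbb E\Big[\sum_{i\ge0}\gamma^i z_i\ \Big|\ \pi\Big].$$
A *mixed policy* $\mu\in\Delta(\Pi)$ is a finitely supported distribution on $\Pi$, and $\bar z(\mu)=\sum_\pi\mu(\pi)\bar z(\pi)$.

Given a nonempty closed convex *target set* $\mathcal C$, we seek a mixed policy that nearly attains
$$v=\inf_{\mu\in\Delta(\Pi)}\operatorname{dist}(\bar z(\mu),\mathcal C).$$
The infimum is a minimum when $\Pi$ is finite. The problem is *feasible* if some $\bar z(\mu)$ lies in $\mathcal C$. Except in §3.3, $\mathcal C$ is a cone, so it contains $0$ and is closed under sums and nonnegative scaling.

The algorithm has three oracles.

- **Best response.** $\mathrm{BestResponse}(\lambda)$ returns an $\epsilon_0$-optimal policy $\pi\in\Pi$ for the scalar reward $-\lambda\cdot z$. By linearity, $\lambda\cdot\bar z(\pi)\le\lambda\cdot\bar z(\mu)+\epsilon_0$ for every $\mu\in\Delta(\Pi)$.
- **Estimation.** $\mathrm{Est}(\pi)$ returns $\hat z$ with $\|\hat z-\bar z(\pi)\|\le\epsilon_1$.
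- **Projection.** $\Gamma_{\mathcal C}(x)$ is the point of $\mathcal C$ nearest to $x$.

We write
$$G=\frac{B}{1-\gamma}+\epsilon_1,\qquad \Lambda=\{\lambda:\ \|\lambda\|\le1,\ \lambda\cdot c\le0\text{ for all }c\in\mathcal C\}.$$
Every estimate has norm at most $G$, and we assume $G>0$.

## 3 Approach and analysis

We regard the algorithm's vector $\lambda_t$ as the content of a buffer of radius one. In round $t$, the scaled measurement $\eta\hat z_t$ enters the buffer. Everything that enters either leaves as a point of $\mathcal C$, overflows, or is still there at the end. The points that leave add up to a point of $\mathcal C$, and the final content has length at most one. So only the overflow needs an estimate.

Clipping a vector from length $1+a$ to length $1$ lowers its squared length by at least $2a$. The best-response oracle limits how much the squared length can grow in a round. Hence it also limits the total overflow.

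### 3.1 Algorithm and main result

> **Algorithm 1: ApproPO** (Miryoosefi et al., 2019)
>
> Choose $\lambda_1\in\Lambda$. For $t=1,\dots,T$:
>
> 1. Set $\pi_t=\mathrm{BestResponse}(\lambda_t)$ and $\hat z_t=\mathrm{Est}(\pi_t)$.
> 2. Set $y_t=\lambda_t+\eta\hat z_t$ and $c_t=\Gamma_{\mathcal C}(y_t)$.
> 3. Set $\lambda_{t+1}=(y_t-c_t)/\max\{1,\|y_t-c_t\|\}$.
>
> Return the uniform mixture $\bar\mu$ of $\pi_1,\dots,\pi_T$.

Define the overflow as $a_t=\max\{0,\|y_t-c_t\|-1\}$. The update then reads
$$\lambda_t+\eta\hat z_t=c_t+(1+a_t)\lambda_{t+1},\tag{1}$$
where $\|\lambda_{t+1}\|\le1$, with equality whenever $a_t>0$. Squaring and summing Eq. (1) gives the main result (proved in Appendix A).

**Theorem 3.1.** *Let $\mathcal C$ be a closed convex cone. Run Algorithm 1 with $\eta=1/(G\sqrt T)$ from any $\lambda_1\in\Lambda$. Put $\rho=\|\lambda_1\|$ and $K=1+\rho+\rho^2/2$. Then*
$$\operatorname{dist}(\bar z(\bar\mu),\mathcal C)\le v+K\,\frac{G}{\sqrt T}+\epsilon_0+2\epsilon_1.\tag{2}$$
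*The point $\bar c=\frac1{\eta T}\sum_t c_t$ lies in $\mathcal C$ and is within this distance of $\bar z(\bar\mu)$.*

For $\lambda_1=0$ we have $K=1$, and Eq. (2) is exactly the bound in Theorem 3.3 of Miryoosefi et al. In every case $K\le5/2$.

Their feasibility variant uses a weaker *positive-response oracle*. This oracle must return $\pi$ with $\lambda\cdot\bar z(\pi)\le\epsilon_0$ only when some $\pi'\in\Pi$ has $\lambda\cdot\bar z(\pi')\le0$. The variant stops and reports infeasibility if $\lambda_t\cdot\hat z_t>\epsilon_0+\epsilon_1$. The same proof gives the counterpart of their Theorem 3.4 (Appendix B).

**Theorem 3.2.** *With the parameters of Theorem 3.1, the feasibility variant either correctly reports infeasibility or returns $\bar\mu$ satisfying Eq. (2) with $v$ replaced by $0$.*

### 3.2 The role of the starting vector

Miryoosefi et al. state Eq. (2) with $K=1$ for every $\lambda_1\in\Lambda$. Read literally, that statement is false (§4). Their proof asserts that $\Lambda$ has diameter at most $1$. However, the diameter is $\sqrt2$ when $\mathcal C$ is an orthant in dimension at least two, and it is $2$ when $\mathcal C=\{0\}$.

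With this assertion removed, the standard regret calculation at the prescribed step size gives the constant $(1+D^2)/2$, where
$$D=\max_{\lambda\in\Lambda}\|\lambda-\lambda_1\|\le1+\rho.$$
At $D=1+\rho$, this equals our $K$. For a particular cone $D$ may be smaller, and adjusting the last step of our proof recovers that gain too (Appendix C).

**Proposition 3.3.** *The distance bounds of Theorems 3.1 and 3.2 also hold with $K=(1+D^2)/2$.*

In particular, the published bound holds for every starting vector whenever the diameter assertion is true.

### 3.3 Targets that are not cones

Now let $\mathcal C$ be compact and convex, with $R=\max_{c\in\mathcal C}\|c\|>0$. Following Abernethy et al. (2011), Miryoosefi et al. choose $\kappa>0$ and pass to the closed convex cone
$$\tilde{\mathcal C}=\{\alpha(c,\kappa):c\in\mathcal C,\ \alpha\ge0\}\subseteq\mathbb R^{d+1}.$$
They append the coordinate $(1-\gamma)\kappa$ to each measurement, so that long-term measurements become $(\bar z(\mu),\kappa)$. Their Lemma 3.5 compares distances before and after this lifting through four geometric cases. One use of Cauchy–Schwarz suffices, and their Corollary 3.6 follows for the zero start. Proofs for this subsection are in Appendix D.

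**Lemma 3.4.** *For every $x\in\mathbb R^d$,*
$$\operatorname{dist}(x,\mathcal C)\le\sqrt{1+R^2/\kappa^2}\ \operatorname{dist}\big((x,\kappa),\tilde{\mathcal C}\big).$$

**Corollary 3.5.** *Let $\delta>0$, $\kappa=R/\sqrt{2\delta}$ and $G'=\frac{B+\kappa}{1-\gamma}+\epsilon_1$. Run Algorithm 1 on the lifted problem with $\lambda_1=0$ and $\eta=1/(G'\sqrt T)$. Then*
$$\operatorname{dist}(\bar z(\bar\mu),\mathcal C)\le(1+\delta)\Big(v+\frac{G'}{\sqrt T}+\epsilon_0+2\epsilon_1\Big).$$
*The feasibility variant either correctly reports infeasibility or satisfies this bound with $v$ replaced by $0$.*

Shimkin (2016) showed how to avoid lifting by using the support function of $\mathcal C$. The buffer view does so with the projection oracle: project onto $\eta\mathcal C$. For a cone, this leaves the update unchanged.

**Proposition 3.6.** *Run Algorithm 1 on the original problem with $c_t=\eta\,\Gamma_{\mathcal C}(y_t/\eta)$, $\lambda_1=0$ and $\eta=1/((G+R)\sqrt T)$. Then*
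$$\operatorname{dist}(\bar z(\bar\mu),\mathcal C)\le v+\frac{G+R}{\sqrt T}+\epsilon_0+2\epsilon_1.$$

### 3.4 Comparison with the regret proof

The shortest earlier proof we know comes from dropping the game-theoretic language and writing out the gradient descent calculation. Besides expanding a square and telescoping, it needs three geometric facts:

1. The iterates lie in $\Lambda$.
2. The distance from the final average to $\mathcal C$ equals its inner product with some $u\in\Lambda$.
3. Passing from $y_t$ to $\lambda_{t+1}$ does not increase the distance to $u$.

Miryoosefi et al. take the second fact from Abernethy et al. (2011). For the third, they identify the update as the Euclidean projection onto $\Lambda$, using the polar decomposition and Dykstra's algorithm.

Our proof of Theorem 3.1 keeps only the first fact, which takes two sentences. The second is replaced by the triangle inequality. The third is replaced by the observation that $c_t$ is at least as close to $y_t$ as the origin is. A dual vector $u$ appears only in the cone-specific refinement of Proposition 3.3.

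## 4 Examples

Both examples have one state, $\gamma=0$, $B=1$, exact oracles and $\mathcal C=\{0\}$. Each policy plays one fixed action with a deterministic measurement, and one action has measurement $0$. Thus $v=0$, $G=1$, and $\Lambda$ is the unit ball.

**The constant $K=1$ can fail.** Take $d=1$, measurements $0$ and $1$, $T=2$ and $\lambda_1=-1$. The unique best response has measurement $1$, so $\lambda_2=-1+1/\sqrt2<0$. The same action is therefore chosen again. The final distance is $1$, while the published bound is $1/\sqrt2$.

**Tightness at zero, and failure for large $T$.** Let $T=n^2$ with $n\ge2$. Take the measurements to be $0$ and the standard basis vectors $e_0,\dots,e_T$ of $\mathbb R^{T+1}$.

From $\lambda_1=0$, the oracle may return $e_t$ in round $t$. Indeed, $\lambda_t=(e_1+\dots+e_{t-1})/n$ has nonnegative coordinates and is orthogonal to $e_t$. The final distance is $1/\sqrt T$, so Eq. (2) holds with equality.

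From $\lambda_1=-e_0$, the first $n$ rounds return $e_0$ and give $\lambda_{n+1}=0$. The remaining rounds may return $e_1,\dots,e_{T-n}$. The final distance is
$$\frac{\sqrt{n^2+T-n}}{T}=\frac{\sqrt{2-1/n}}{\sqrt T}.$$
So any constant valid for all starting vectors is at least $\sqrt2$. We do not claim that our $K$ is optimal when $\rho>0$.

## 5 Conclusion

The guarantee for ApproPO follows from its update equation and one inequality for the oracles. The square of the update bounds what clipping discards, and its sum exhibits a point of the target near the average measurement. The same two steps handle feasibility testing and general compact convex targets.

## A Proof of Theorem 3.1

Put $w=v+\epsilon_0+\epsilon_1$ and $r=\|\lambda_{T+1}\|$.

**Use the oracles.** This step is shared with the original analysis. For $c\in\mathcal C$ and $s\ge0$ we have $c_t+sc\in\mathcal C$, so $\|y_t-c_t-sc\|^2$ is least at $s=0$. Hence $(y_t-c_t)\cdot c\le0$, and every $\lambda_t$ lies in $\Lambda$. For any $\mu\in\Delta(\Pi)$ and $c\in\mathcal C$, it follows that
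$$\lambda_t\cdot\hat z_t-\epsilon_0-\epsilon_1\le\lambda_t\cdot\bar z(\mu)\le\lambda_t\cdot(\bar z(\mu)-c)\le\|\bar z(\mu)-c\|.$$
Taking the infimum over $\mu$ and $c$ gives
$$\lambda_t\cdot\hat z_t\le w.\tag{3}$$

**Square the update.** We have
$$\|\lambda_{t+1}\|^2+2a_t\ \le\ \|y_t-c_t\|^2\ \le\ \|y_t\|^2\ \le\ \|\lambda_t\|^2+2\eta w+\frac1T.\tag{4}$$
The first inequality is an equality if $a_t=0$, and otherwise reads $1+2a_t\le(1+a_t)^2$. The second holds because $0\in\mathcal C$. The third expands $\|\lambda_t+\eta\hat z_t\|^2$ and uses Eq. (3) and $\eta^2G^2=1/T$. Telescoping gives
$$\sum_{t=1}^T a_t\le\eta Tw+\frac{1+\rho^2-r^2}{2}.\tag{5}$$

**Sum the update.** Adding Eq. (1) over $t$ gives
$$\eta\sum_{t=1}^T\hat z_t-\sum_{t=1}^Tc_t=\lambda_{T+1}-\lambda_1+\sum_{t=1}^Ta_t\lambda_{t+1}.\tag{6}$$
By the triangle inequality and Eq. (5), this vector has norm at most
$$r+\rho+\sum_{t=1}^T a_t\ \le\ \eta Tw+K-\frac{(1-r)^2}{2}\ \le\ \eta Tw+K.$$
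Divide by $\eta T=\sqrt T/G$. The average of the $\hat z_t$ is then within $w+KG/\sqrt T$ of $\bar c$, which lies in $\mathcal C$ because $\mathcal C$ is a convex cone. That average is also within $\epsilon_1$ of $\bar z(\bar\mu)$, which proves the theorem. ∎

## B Proof of Theorem 3.2

As in Appendix A, every $\lambda_t$ lies in $\Lambda$. Suppose $\bar z(\mu)\in\mathcal C$ for some $\mu$. Then $\lambda_t\cdot\bar z(\mu)\le0$, so some $\pi'$ in the support of $\mu$ has $\lambda_t\cdot\bar z(\pi')\le0$. The oracles then give $\lambda_t\cdot\hat z_t\le\epsilon_0+\epsilon_1$. Thus a feasible problem is never reported infeasible.

In any run that makes no such report, Eq. (3) holds with $w=\epsilon_0+\epsilon_1$. The rest of Appendix A applies unchanged. ∎

## C Proof of Proposition 3.3

Let $x=\lambda_{T+1}-\lambda_1$ and $p=\Gamma_{\mathcal C}(x)$. Put $u=(x-p)/\|x-p\|$, or $u=0$ if $x=p$. The opening argument of Appendix A shows that $u\in\Lambda$.

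Over $s\ge0$, the function $\|x-sp\|^2$ is least at $s=1$. So $(x-p)\cdot p=0$, and hence $\|x-p\|=u\cdot x$. Therefore
$$\|x-p\|+\frac{\rho^2-r^2}{2}=\frac{\|u-\lambda_1\|^2-\|u-\lambda_{T+1}\|^2}{2}\le\frac{D^2}{2}.$$
Subtracting $p$ from both sides of Eq. (6) and using Eq. (5), we get
$$\Big\|\eta\sum_t\hat z_t-\Big(p+\sum_tc_t\Big)\Big\|\le\|x-p\|+\sum_ta_t\le\eta Tw+\frac{1+D^2}{2}.$$
Since $p+\sum_tc_t\in\mathcal C$, we conclude as in Appendix A, with the value of $w$ appropriate to each theorem. ∎

## D Proofs for general convex targets

**Proof of Lemma 3.4.** For $c\in\mathcal C$ and $\alpha\ge0$, the triangle and Cauchy–Schwarz inequalities give
$$\|x-c\|\le\|x-\alpha c\|+\frac R\kappa\,|\kappa-\alpha\kappa|\le\sqrt{1+R^2/\kappa^2}\ \big\|(x,\kappa)-\alpha(c,\kappa)\big\|.$$
Take the infimum over $c$ and $\alpha$. ∎

**Proof of Corollary 3.5.** The lifted measurements have norm at most $B+\kappa$. Since $\mathcal C\times\{\kappa\}\subseteq\tilde{\mathcal C}$, the lifted problem has optimal distance at most $v$, and it is feasible whenever the original problem is. Apply Theorem 3.1 or 3.2, and then Lemma 3.4 with $\sqrt{1+R^2/\kappa^2}=\sqrt{1+2\delta}\le1+\delta$. ∎

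**Proof of Proposition 3.6.** Fix $\mu\in\Delta(\Pi)$ and $c\in\mathcal C$, and put $w=\|\bar z(\mu)-c\|+\epsilon_0+\epsilon_1$. The oracle guarantees and $\|\lambda_t\|\le1$ give $\lambda_t\cdot(\hat z_t-c)\le w$. Since $c_t$ is the point of $\eta\mathcal C$ nearest to $y_t$, and $\|\hat z_t-c\|\le G+R$,
$$\|y_t-c_t\|^2\le\|\lambda_t+\eta(\hat z_t-c)\|^2\le\|\lambda_t\|^2+2\eta w+\frac1T.$$
This replaces the last two inequalities of Eq. (4), so Eqs. (5) and (6) hold with $\rho=0$. As in Appendix A, they give
$$\|\bar z(\bar\mu)-\bar c\|\le w+\frac{G+R}{\sqrt T}+\epsilon_1.$$
Here $\bar c$ is the average of the points $c_t/\eta\in\mathcal C$, so it lies in $\mathcal C$. Take the infimum over $\mu$ and $c$. ∎
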